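# A short proof of the convergence rate for trace ratio discriminant analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beck and Sharon proved an explicit superlinear rate for the fixed point method that solves the trace ratio formulation of linear discriminant analysis. We give a short proof that reads the required estimate off the eigenvector equation, one column at a time, and needs no quadratic growth inequality. It yields their bound with a smaller constant, as well as a quadratic error bound valid from the first iteration. We also include a brief proof of their theorem on isotonic spectral functions.

*Keywords:* Linear discriminant analysis; Trace ratio problem; Fixed point methods; Quadratic convergence

## 1. Introduction

### 1.1. Fisher's criterion

In 1936, Fisher [7] proposed to separate two classes of observations by projecting them onto a line. He chose the line on which the class means lie farthest apart relative to the spread inside the classes. In matrix terms, its direction $v\in\mathbb R^d$ maximizes
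$$\frac{v^TBv}{v^TWv},$$
where $B\succeq 0$ and $W\succ 0$ are the $d\times d$ between-class and within-class scatter matrices. Nothing else about these two matrices is used below.

### 1.2. Two multi-dimensional formulations

When the line is replaced by a subspace of dimension $p$, the criterion can be extended in two ways. The first applies a scalar function $\mathcal F$, such as the trace or the determinant, to a matrix quotient:
$$\max\{\mathcal F(H(V)) : V\in\mathbb R^{d\times p},\ V^TWV\succ0\}, \tag{1.1}$$
where $H(V)=(V^TWV)^{-1/2}\,V^TBV\,(V^TWV)^{-1/2}$.

The second is the *trace ratio problem*, posed on $\mathbb S_{d,p}=\{X\in\mathbb R^{d\times p}:X^TX=I_p\}$:
$$f_{\rm opt}=\max_{X\in\mathbb S_{d,p}}f(X),\qquad f(X)=\frac{\operatorname{Tr}(X^TBX)}{\operatorname{Tr}(X^TWX)}. \tag{1.2}$$
It is usually solved by choosing any $X_0\in\mathbb S_{d,p}$ and iterating
$$X_{k+1}\in\operatorname*{argmax}_{X\in\mathbb S_{d,p}}\operatorname{Tr}\big(X^T(B-f(X_k)W)X\big). \tag{1.3}$$

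### 1.3. Contributions

Scheme (1.3) is an instance of Dinkelbach's method [4], whose rate for general fractional programs was studied by Schaible [12]. It was proposed for (1.2) in [13] and treated as a Newton method in [11]. Zhang, Liao and Ng proved a global linear rate and, under an eigenvalue gap assumption, local quadratic convergence [14]. They later proved superlinear convergence without the gap [15]. Local quadratic convergence also follows from the theory of self-consistent field iterations [2]. This summary follows the accounts in [1] and [6, Section 2].

Under the gap assumption, Beck and Sharon [1, Theorem 3.6] obtained an explicit bound of order $\alpha^n\beta^{n^2}$, with $\beta<1$, for every starting point. This is the theorem whose proof we simplify. Their argument controls the distance from an iterate to the optimal set by a quadratic growth inequality (see [9,10] for related inequalities). To prove that inequality, they solve an orthogonal Procrustes problem by a singular value decomposition. They then apply the mean value theorem and import the linear rate from [14].

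- **Contribution 1.** Section 3 proves the theorem of Beck and Sharon without the growth inequality, the Procrustes problem, singular values or the mean value theorem. We compare each column of an iterate with its projection onto the optimal subspace, and the linear rate comes out along the way. For the errors $e_k=f_{\rm opt}-f(X_k)$ and the gap $\delta$, the argument gives
$$e_{k+1}\le\frac{2\lambda_{\max}(W)}{\delta}\,e_k^2\qquad\text{for all }k\ge0 .$$
We are not aware of an earlier statement of this global inequality.

- **Contribution 2.** Section 2 proves the other principal result of [1], its Theorem 2.6, which solves (1.1). Here we only shorten the argument by removing two auxiliary optimization problems. The underlying idea, eigenvalue interlacing, is that of [1].

Two ingredients of Section 3 are borrowed, and both are proved where they are used. Inequality (3.2) is the standard estimate for Dinkelbach's method (see [12] and [1, (3.21)]). Inequality (3.4) is the single-vector residual argument behind the $\sin\theta$ theorem of Davis and Kahan [3].

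### 1.4. Preliminaries on eigenvalues

We write $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$ for the eigenvalues of a symmetric matrix $A$, and $\|\cdot\|$ for the Euclidean norm. By *$p$ leading eigenvectors* we mean orthonormal eigenvectors for $\lambda_1(A),\dots,\lambda_p(A)$.

Beyond the spectral theorem, we need only the textbook inequalities of Poincaré and Fan [5,8]. We include their proof so that nothing rests on a citation.

**Lemma 1.1.** *Let $A$ be a symmetric $d\times d$ matrix and let $X\in\mathbb S_{d,p}$. Then*

*(a) $\lambda_i(X^TAX)\le\lambda_i(A)$ for $i=1,\dots,p$;*

*(b) $\operatorname{Tr}(X^TAX)\le\sum_{i=1}^p\lambda_i(A)$, with equality if and only if the columns of $XR$ are $p$ leading eigenvectors of $A$ for some orthogonal matrix $R$.*

**Proof.** Replacing $X$ by a suitable $XR$, we may assume that $X^TAX$ is diagonal and that the columns of $X$ satisfy $x_i^TAx_i=\lambda_i(X^TAX)$. The span of $x_1,\dots,x_i$ contains a unit vector $z$ orthogonal to $i-1$ leading eigenvectors of $A$. Hence $x_i^TAx_i\le z^TAz\le\lambda_i(A)$. This proves (a), and summing gives the inequality in (b), which leading eigenvectors attain.

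Conversely, equality forces $x_i^TAx_i=\lambda_i(A)$ for all $i$. Then $x_1$ maximizes the Rayleigh quotient of $A$ and is therefore an eigenvector. The same applies to $x_2$ on the invariant subspace $x_1^\perp$, and so on. □

## 2. Solution of the matrix quotient problem

Following [1], call $\mathcal F$ an *isotonic spectral function* if $\mathcal F(H)=\mathcal G(\lambda_1(H),\dots,\lambda_p(H))$ for all $H\succeq0$, where $\mathcal G:\mathbb R^p_+\to\mathbb R$ is nondecreasing in each variable. The continuity of $\mathcal G$ assumed in [1] is not needed.

Let $\nu_1\ge\dots\ge\nu_d$ be the generalized eigenvalues of $(B,W)$, that is, the eigenvalues of $\tilde B=W^{-1/2}BW^{-1/2}$.

**Theorem 2.1** ([1, Theorem 2.6]). *Let $\mathcal F$ be an isotonic spectral function. If the columns of $V_*$ are $W$-orthonormal generalized eigenvectors of $(B,W)$ for $\nu_1,\dots,\nu_p$, then $V_*$ solves (1.1).*

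**Proof.** For any feasible $V$, the matrix $X=W^{1/2}V(V^TWV)^{-1/2}$ lies in $\mathbb S_{d,p}$, and $H(V)=X^T\tilde BX$. Lemma 1.1(a) gives $\lambda_i(H(V))\le\nu_i$ for $i\le p$. Since $H(V_*)=\operatorname{diag}(\nu_1,\dots,\nu_p)$, we obtain $\mathcal F(H(V))\le\mathcal F(H(V_*))$. □

## 3. The trace ratio problem

### 3.1. One step of the method

Let $\{X_k\}_{k\ge0}$ be generated by (1.3), with an arbitrary choice of maximizer at each step. Put
$$e_k=f_{\rm opt}-f(X_k)\ge0,\qquad w(X)=\operatorname{Tr}(X^TWX),\qquad C=B-f_{\rm opt}W .$$
In this notation, the matrix in (1.3) is $C+e_kW$.

Let $M$ be the sum of the $p$ largest eigenvalues of $W$, and $m$ the sum of the $p$ smallest. Lemma 1.1(b), applied to $\pm W$, shows that $m\le w\le M$ on $\mathbb S_{d,p}$. Set
$$\kappa=M/m,\qquad\gamma=1-1/\kappa .$$

Fix orthonormal eigenvectors $y_1,\dots,y_d$ of $C$ with eigenvalues $\tilde\lambda_1\ge\dots\ge\tilde\lambda_d$, and let $Y=(y_1,\dots,y_p)$. For $X\in\mathbb S_{d,p}$ and real $\rho$,
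$$\operatorname{Tr}\big(X^T(B-\rho W)X\big)=w(X)\,(f(X)-\rho). \tag{3.1}$$
For $\rho=f_{\rm opt}$, the maximum of the right side is zero, and $Y$ maximizes the left side by Lemma 1.1(b). Thus $f(Y)=f_{\rm opt}$.

**Lemma 3.1.** *For every $k\ge0$,*
$$e_{k+1}\le\Big(1-\frac{w(Y)}{w(X_{k+1})}\Big)e_k\le\gamma\, e_k . \tag{3.2}$$

**Proof.** In (1.3), the matrix $X_{k+1}$ does at least as well as $Y$. By (3.1) with $\rho=f(X_k)$, this says that $w(X_{k+1})(e_k-e_{k+1})\ge w(Y)e_k$, which is the first inequality. The second holds because $w(Y)/w(X_{k+1})\ge m/M$. □

### 3.2. An inequality for the denominator

From now on we assume, as in [1], that $\delta=\tilde\lambda_p-\tilde\lambda_{p+1}>0$, and we set
$$K=\frac{2\lambda_{\max}(W)}{\delta}.$$
The next lemma shows that the factor in parentheses in (3.2) is at most $Ke_k$. It does not require $e_k$ to be small, because adding $e_kW$ to $C$ can only raise eigenvalues. The $p$ leading ones therefore stay at least $\delta$ above $\tilde\lambda_{p+1}$.

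**Lemma 3.2.** *Let $t\ge0$, and let $X$ maximize $\operatorname{Tr}(X^T(C+tW)X)$ over $\mathbb S_{d,p}$. Then*
$$w(Y)\ge(1-Kt)\,w(X). \tag{3.3}$$

**Proof.** Put $A=C+tW$ and $P=YY^T$. Since $w(XR)=w(X)$ for orthogonal $R$, Lemma 1.1(b) lets us assume that the columns of $X$ are $p$ leading eigenvectors of $A$. Since $Y^TAY\succeq Y^TCY\succeq\tilde\lambda_pI$, Lemma 1.1(a) gives $\lambda_p(A)\ge\tilde\lambda_p$.

Each column $x$ of $X$ therefore satisfies $tWx=(\mu I-C)x$ for some $\mu\ge\tilde\lambda_p$. With $z=x-Px$, it follows that
$$t^2\|Wx\|^2=\sum_{j=1}^d(\mu-\tilde\lambda_j)^2(y_j^Tx)^2\ \ge\ \delta^2\sum_{j>p}(y_j^Tx)^2=\delta^2\|z\|^2 . \tag{3.4}$$
Expand $(x-z)^TW(x-z)$ and drop the nonnegative term $z^TWz$. The Cauchy–Schwarz inequality, (3.4) and $W^2\preceq\lambda_{\max}(W)W$ give, in turn,
$$x^TPWPx\ \ge\ x^TWx-2\|z\|\,\|Wx\|\ \ge\ x^TWx-\frac{2t}{\delta}\|Wx\|^2\ \ge\ (1-Kt)\,x^TWx .$$
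Now sum over the columns of $X$. They are orthonormal and $PWP\succeq0$, so
$$(1-Kt)\,w(X)\le\operatorname{Tr}(X^TPWPX)\le\operatorname{Tr}(PWP)=w(Y).\qquad\square$$

### 3.3. The convergence rate

Part (b) below is [1, Theorem 3.6], with the same hypotheses and the same constant.

**Theorem 3.3.** *Let $B\succeq0$ and $W\succ0$, let $\{X_k\}_{k\ge0}$ be generated by (1.3), and suppose that $\delta=\tilde\lambda_p-\tilde\lambda_{p+1}>0$. Then*

*(a) $e_{k+1}\le Ke_k^2$ for every $k\ge0$;*

*(b) for every $n\ge1$,*
$$f_{\rm opt}-f(X_n)\le\big(f_{\rm opt}-f(X_0)\big)\,D^n\Big(1-\frac1\kappa\Big)^{n^2/4}, \tag{3.5}$$
*where*
$$D=\sqrt p\;\frac{\lambda_{\max}(W)}{m}\sqrt{\frac{8M}{\delta}}\;\sqrt[4]{1-\frac1\kappa}\;\sqrt{f_{\rm opt}-f(X_0)} .$$
*Moreover, (3.5) remains true with $D/(2\kappa)$ in place of $D$.*

**Proof.** Lemma 3.2 with $t=e_k$ and $X=X_{k+1}$, inserted into (3.2), gives (a).

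By (3.2) we also have $e_{k+1}\le\gamma^{k+1}e_0$. The geometric mean of this bound and (a) is
$$e_{k+1}\le\sqrt{Ke_0}\;\gamma^{(k+1)/2}\,e_k .$$
Applying it for $k=0,\dots,n-1$ yields
$$e_n\le e_0\,(Ke_0)^{n/2}\gamma^{n(n+1)/4}=e_0\,D_0^n\,\gamma^{n^2/4},\qquad D_0=\gamma^{1/4}\sqrt{Ke_0}.$$
Finally, $p\lambda_{\max}(W)\ge M$, and so
$$D=\frac{2\sqrt{p\lambda_{\max}(W)M}}{m}\,D_0\ \ge\ 2\kappa D_0\ \ge\ D_0 .\qquad\square$$

**Remark 3.4.** Part (a) gives a faster decay than (3.5). Let $e_0>0$, and let $N$ be a nonnegative integer with $N\ge\kappa\ln(2Ke_0)$. Then $Ke_N\le1/2$ by (3.2). Iterating $Ke_{k+1}\le(Ke_k)^2$ gives
$$e_{N+j}\le K^{-1}\,2^{-2^j}\qquad\text{for all }j\ge0 .$$
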